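\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\noindent\bf Proof: }}{\qquad\rule{2mm}{2mm}\medskip}

\newcommand{\tensor}{\otimes}
\newcommand{\complex}{{\mathbb C}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\expect}{\operatorname*{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\identity}{{\mathbb I}}
\newcommand{\id}{{\mathrm{id}}}
\newcommand{\linear}{{\mathrm L}}
\newcommand{\aitch}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\eps}{\epsilon}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\bf The Optimal Key Length for Approximate Encryption of
Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
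\maketitle

\begin{abstract}
We determine, up to an additive constant, the length of the classical
key needed for one-way encryption of~$n$ qubits, when decryption is
perfect and the ciphertext is within~$\eps \le 1$ of a fixed state in
trace norm. The answer is $\min\{2n,\, n + \log(1/\eps)\}$. It becomes
$\min\{2n,\, n + e + \log(1/\eps)\}$ if the eavesdropper holds~$e$
qubits that may be entangled with the message. Earlier schemes
pay~$2\log(1/\eps)$ bits for security. The saving comes from a mixed
ancilla, a resource that Nayak and Sen showed to be of no help in
perfect encryption. The ancilla in our optimal schemes may be
exponentially long. However, for~$e = 0$ and every fixed~$\gamma > 0$,
we achieve a key of $n + (1+\gamma)\log(1/\eps) + O(1)$ bits
with~$O(n)$ qubits of ciphertext and~$O(n^2)$ gates.

We also show that the ancilla is indispensable. Without it,
$n + 2\log(1/\eps) - O(1)$ bits are necessary whenever
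$2^{-n/4} \le \eps \le 1$. This proves a conjecture of Dickinson and
Nayak in that range. Some restriction on~$\eps$ is needed:
at~$\eps = 2^{-n/2}$, the conjectured bound fails by nearly~$\log n$
bits for infinitely many~$n$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

In a one-way encryption scheme, Alice and Bob share a secret classical
key~$k$. Alice applies a quantum operation~$E_k$ to an~$n$-qubit
message and sends the result to Bob, who recovers the message with
another quantum operation~$D_k$. Nayak and
Sen~\cite[Theorem~2.1]{NayakS07} found the form that such an encryption
map must take. If~$E_k$ maps states of dimension~$d = 2^n$ to states of
dimension~$q$, and~$D_k E_k$ is the identity, then
\begin{equation}
\label{eqn-form}
E_k(\rho) \quad = \quad U_k (\rho \tensor \omega_k) U_k^\dagger ,
\end{equation}
where the {\em ancilla\/}~$\omega_k$ is a possibly mixed state of
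dimension~$\lfloor q/d \rfloor$, and~$U_k$ is an isometry. For perfect
security the ancilla makes no difference. A random Pauli operator
encrypts with~$2n$ bits of key~\cite{AmbainisMTW00,BoykinR03}, and no
scheme of the form~(\ref{eqn-form}) uses
fewer~\cite{AmbainisMTW00,NayakS07}.

The key may be much shorter if the ciphertext, averaged over~$k$, need
only be within~$\eps$ of a fixed state in trace norm. This was
discovered by Hayden, Leung, Shor, and Winter~\cite{HaydenLSW04}.
Ambainis and Smith~\cite{AmbainisS04} gave efficient schemes, one of
which uses~$n + 2\log(1/\eps)$ bits of key and a public random string.
Dickinson and Nayak~\cite{DickinsonN06} and Aubrun~\cite{Aubrun09}
obtained~$n + 2\log(1/\eps) + O(1)$ with no ancilla. Desrosiers and
Dupuis~\cite{DesrosiersD10} allowed for entanglement between the
eavesdropper and the message. Their results
give~$n + e + 2\log(1/\eps)$ bits when she holds~$e$ qubits. As far as
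we know, these key lengths have not been improved by more than a
constant; see Ref.~\cite{TemelS22} for a comparison of the known
schemes. The lower bounds in these works do not grow as~$\eps$
decreases, apart from one for Pauli schemes with exponentially small
error~\cite[Corollary~1.6]{DickinsonN06}.

In this article, we show that among all one-way schemes with perfect
decryption, and for all~$0 < \eps \le 1$, the optimal key length is
\[
\min \{ 2n, \; n + e + \log(1/\eps) \} \; \pm \; O(1)
\]
(Theorem~\ref{thm-main}). So each bit of security costs one bit of key
rather than two. For example, when~$e = 0$ and~$\eps = 2^{-n/2}$, the
earlier bounds offer no saving over perfect encryption, while the true
answer is~$3n/2 \pm O(1)$. The main step is the construction in
Theorem~\ref{thm-upper}, which uses a completely mixed ancilla of
exponential length. For~$e = 0$ and any fixed~$\gamma > 0$, we reduce
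the ancilla to~$O(n)$ qubits and the circuits to~$O(n^2)$ gates, with a
key of~$n + (1+\gamma)\log(1/\eps) + O(1)$ bits
(Theorem~\ref{thm-efficient}).

The factor of two in earlier work comes from bounding the trace norm by
the Hilbert--Schmidt norm or the operator norm. This is wasteful if the
leakage is confined to a small part of the ciphertext space. We arrange
for the leakage to be, in essence, a faint copy of the {\em
transpose\/} of the message. Transposition preserves the trace norm, so
a faint copy is harmless. The same mechanism is at work in the channels
$\rho \mapsto (\identity \pm \rho^{\mathsf T})/(d \pm 1)$ of
Werner--Holevo type~\cite{WernerH02}, though these have about~$d^2/2$
Kraus operators. Such channels also arise from creation and
annihilation operators (see, e.g., Ref.~\cite{BradlerJJ11}). Our
construction may be seen as a finite, exactly invertible substitute for
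the relation $a_i a_j^\dagger = \delta_{ij} + a_j^\dagger a_i$.

Dickinson and Nayak~\cite[Section~1.3]{DickinsonN06} considered schemes
without ancilla, and conjectured that for these,
$n + 2\log(1/\eps)$ is optimal up to an additive constant. (The
question arises for~$\eps \ge 2^{-n/2}$.) We prove the conjecture
for~$2^{-n/4} \le \eps \le 1$ (Theorem~\ref{thm-unitary}). Thus the
general form~(\ref{eqn-form}) is strictly more powerful than unitary
encryption, and neither of the two coefficients of~$\log(1/\eps)$ can be
improved in its own model. We also show that the conjecture is false
at~$\eps = 2^{-n/2}$, by a logarithmic term
(Theorem~\ref{thm-endpoint}). For~$2^{-n/2} < \eps < 2^{-n/4}$ we
separate the two models, but do not settle the conjecture. The lower
bound draws on two known results from functional analysis: the
non-commutative Grothendieck inequality~\cite{Haagerup85}, and a
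Khintchine inequality due to Haagerup and Pisier~\cite{HaagerupP93}.

\section{Encryption with a mixed ancilla}
\label{sec-upper}

We write~$\linear(\aitch)$ for the linear operators on a finite
dimensional Hilbert space~$\aitch$, and~$\|\cdot\|_p$ for the
Schatten~$p$-norm. The operator norm is~$\|\cdot\|$. Logarithms are to
base two, and~$d = 2^n$ throughout.

A {\em scheme with~$K$ keys\/} is a probability
distribution~$\{p_k, E_k\}$ over~$K$ quantum operations
$E_k : \linear(\complex^d) \to \linear(\complex^q)$, each of which is
inverted by a quantum operation~$D_k$. Its key length is~$\log K$, and
its average is~$R = \sum_k p_k E_k$. The scheme is
{\em $(\eps,m)$-secure\/} if there is a state~$\sigma$, the {\em
target\/}, such that
\[
\big\| (\id_m \tensor R)(\rho) - \rho_0 \tensor \sigma \big\|_1
\quad \le \quad \eps
\]
for every state~$\rho$ on~$\complex^m \tensor \complex^d$.
Here~$\rho_0$ is the marginal of~$\rho$ on~$\complex^m$, the system
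held by the eavesdropper. We say {\em $\eps$-secure\/} when~$m = 1$.

\begin{theorem}
\label{thm-upper}
For all~$n, m \ge 1$ and~$0 < \eps \le 1$, there is
an~$(\eps,m)$-secure scheme for~$n$ qubits with a uniformly random key
of~$n + \lceil \log(3m/\eps) \rceil$ bits. Its ancilla and its target
are completely mixed.
\end{theorem}

We first describe the kind of leakage that we can afford.
Let~$(\Theta_{ij})$ be a square array of operators on~$\aitch$. We say
it has {\em weight at most~$c$\/} if there are a space~$\aitch'$ and
operators~$A_j, B_i : \aitch' \to \aitch$ such that for all~$i,j$,
\[
\Theta_{ij} = A_j B_i^\dagger, \qquad
\|A_j\|_2^2 \le c, \qquad \|B_i\|_2^2 \le c .
\]
The reversed order of the indices is essential.

Bounds on the weight add under sums of arrays (take the direct sum of
the spaces~$\aitch'$), and multiply under entrywise tensor products.
They are inherited by the array~$(\Theta_{h(x)h(y)})$, for any
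function~$h$ into the index set. Furthermore, {\em if the
numbers~$\|\Theta_{ij}\|_1$ sum to at most~$c$ along every row and
column, then the weight is at most~$c$.} To see this, write
$\Theta_{ij} = A_{ij} B_{ij}^\dagger$ with
$\|A_{ij}\|_2^2 = \|B_{ij}\|_2^2 = \|\Theta_{ij}\|_1$, and take
$A_j = \sum_i A_{ij} \tensor \bra{i,j}$ and
$B_i = \sum_j B_{ij} \tensor \bra{i,j}$.

For~$a \in \{0,1\}^n$, let~$X^a$ be the Pauli
operator~$\ket{x} \mapsto \ket{x \oplus a}$. A uniformly random shift
has the same effect on a matrix as on its transpose:
\begin{equation}
\label{eqn-shift}
\expect_a \; X^a \ketbra{x}{y} X^a
\quad = \quad \frac{X^{x \oplus y}}{d}
\quad = \quad \expect_a \; X^a \ketbra{y}{x} X^a .
\end{equation}

\begin{lemma}
\label{lem-transpose}
Let~$(\Theta_{xy})$ be an array indexed by~$\{0,1\}^n$, of weight at
most~$c$. For every state
$\rho = \sum_{x,y} \rho_{xy} \tensor \ketbra{x}{y}$
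on~$\complex^m \tensor \complex^d$,
\[
\Big\| \sum_{x,y} \rho_{xy} \tensor \frac{X^{x \oplus y}}{d}
\tensor \Theta_{xy} \Big\|_1 \quad \le \quad c\,m .
\]
\end{lemma}

\begin{proof}
Let~$\rho' = \sum_{x,y} \rho_{xy} \tensor \ketbra{y}{x}$. If~$\rho$ is
pure with Schmidt coefficients~$\sqrt{\lambda_i}$, then
$\|\rho'\|_1 = (\sum_i \sqrt{\lambda_i})^2 \le m$. By convexity,
$\|\rho'\|_1 \le m$ for all states.

View the factors~$A_y, B_x$ as vectors~$\ket{A_y}, \ket{B_x}$
in~$\aitch \tensor \aitch'$, so that
$\trace_{\aitch'} \ketbra{A_y}{B_x} = \Theta_{xy}$. The operators
$A = \sum_y \identity \tensor \ketbra{y}{y} \tensor \ket{A_y}$ and
$B = \sum_x \identity \tensor \ketbra{x}{x} \tensor \ket{B_x}$ have
norm at most~$\sqrt{c}$. Hence
\[
\trace_{\aitch'} (A \rho' B^\dagger) \quad = \quad
\sum_{x,y} \rho_{xy} \tensor \ketbra{y}{x} \tensor \Theta_{xy}
\]
has trace norm at most~$cm$. A random shift of the middle register does
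not increase this norm, and by Equation~(\ref{eqn-shift}) it produces
the operator in the statement.
\end{proof}

The next lemma is the heart of the construction. With~$\log r$ bits of
key, it leaves the diagonal of a matrix intact and replaces the rest by
an array of weight~$O(1/r)$, however large the matrix is.

\begin{lemma}
\label{lem-tag}
Let~$r, s \ge 2$ be powers of two, let~$\Sigma = \{0,1\}^{\log r}$, and
let~$\omega$ be the completely mixed state
of~$2s^2 \log r + s \log (2s)$ qubits. There are signed permutation
matrices~$V_{i,b}$ on these qubits, for~$i \in \{1,\ldots,s\}$
and~$b \in \Sigma$, such that the operators
\[
\Phi_{ij} \quad = \quad
\expect_{b \in \Sigma} \; V_{i,b} \, \omega \, V_{j,b}^\dagger
\]
have the following properties.
\begin{enumerate}
\item[(a)] $\Phi_{ii} = \omega$ for all~$i$.
\item[(b)] $\|\Phi_{ij}\|_2^2 = \|\omega\|_2^2 / r$ for all~$i \ne j$.
\item[(c)] The array~$\big( (1-\delta_{ij}) \Phi_{ij} \big)$ has weight
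at most~$3/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let~$M = 2s^2$, and for~$h \ge M-1$, let
$W_h = \Sigma^h \times \{1, \ldots, 2s\}^s$. An element~$(v,\ell)$
of~$W_h$ consists of a string~$v$ and~$s$ counters. We think of the
counters as the lengths of consecutive blocks of the string, so that
block~$i$ ends at position
\[
e_i(\ell) \quad = \quad \ell_1 + \cdots + \ell_i .
\]
These~$s$ positions are distinct, and are at most~$M$. The basis states
of our register are the elements of~$W_M$.

For~$h \in \{M-1, M\}$, define the insertion
map~$\alpha_i : W_h \to W_{h+1}$ as follows. First increase~$\ell_i$ by
one, with~$2s$ wrapping around to~$1$, and call the new
counters~$\ell'$. Then insert the zero symbol into~$v$ so that it
occupies position~$e_i(\ell')$. The map~$\alpha_i$ is injective, and
its image is
\[
\{ (z,\ell') \in W_{h+1} \; : \; z_{e_i(\ell')} = 0 \} .
\]
If~$i \ne j$, and the counters of~$f \in W_{M-1}$
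satisfy~$\ell_i, \ell_j < 2s$, then
\begin{equation}
\label{eqn-commute}
\alpha_i(\alpha_j(f)) \quad = \quad \alpha_j(\alpha_i(f)),
\end{equation}
as both sides append a zero to block~$i$ and a zero to block~$j$.

For~$w = (v,\ell) \in W_M$ and~$u \in \Sigma$, let
\[
\zeta(w,u) \quad = \quad
\big( (v_1 \oplus u, \ldots, v_M \oplus u, \, u), \; \ell \big).
\]
This is a bijection from~$W_M \times \Sigma$ to~$W_{M+1}$.
Put~$u_i(w) = v_{e_i(\ell)}$. Then~$\zeta(w,u)$ lies in the image
of~$\alpha_i$ exactly when~$u = u_i(w)$. Therefore
\[
\pi_i(w) \quad = \quad \alpha_i^{-1} \big( \zeta(w, u_i(w)) \big)
\]
is a permutation of~$W_M$. We define
\[
V_{i,b} \ket{w} \quad = \quad (-1)^{b \cdot u_i(w)} \, \ket{\pi_i(w)} .
\]
The average over~$b$ retains only those~$w$ with~$u_i(w) = u_j(w)$.
Under~$\zeta$, these correspond bijectively to the
set~$Z_{ij} = \alpha_i(W_M) \cap \alpha_j(W_M)$. So
\begin{equation}
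\label{eqn-phi}
\Phi_{ij} \quad = \quad \frac{1}{|W_M|} \sum_{z \in Z_{ij}}
\ketbra{\alpha_i^{-1}(z)}{\alpha_j^{-1}(z)} .
\end{equation}
Part~(a) is immediate. For~$i \ne j$, membership in~$Z_{ij}$ fixes two
symbols of the string, whatever the counters are. Thus
$|Z_{ij}| = |W_M|/r$, which gives part~(b).

For part~(c), let~$i \ne j$, and call~$z \in Z_{ij}$ {\em regular\/} if
its~$i$th and~$j$th counters are both at least two. At most a
fraction~$1/s$ of~$Z_{ij}$ is not regular. The regular elements are
precisely those of the form~$z = \alpha_i(\alpha_j(f))$,
with~$f \in W_{M-1}$ satisfying~$\ell_i, \ell_j < 2s$. For these,
Equation~(\ref{eqn-commute}) gives
\[
\alpha_i^{-1}(z) = \alpha_j(f), \qquad
\alpha_j^{-1}(z) = \alpha_i(f) .
\]
The two indices have changed places. The regular terms in
Equation~(\ref{eqn-phi}) hence add up to~$G_j G_i^\dagger$, where
\[
G_i \quad = \quad |W_M|^{-1/2}
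\sum_{f \in W_{M-1} \, : \, \ell_i < 2s} \ketbra{\alpha_i(f)}{f} .
\]
Since~$\|G_i\|_2^2 \le |W_{M-1}|/|W_M| = 1/r$, the
array~$(G_j G_i^\dagger)$ has weight at most~$1/r$. The difference
$(1-\delta_{ij}) \Phi_{ij} - G_j G_i^\dagger$ has trace norm at
most~$1/r$ when~$i = j$, and at most~$1/(sr)$ otherwise. Its row and
column sums are at most~$2/r$, and so is its weight. Part~(c) follows.
\end{proof}

\begin{proof}
(of Theorem~\ref{thm-upper})
Use Lemma~\ref{lem-tag} with~$s = d$
and~$\log r = \lceil \log(3m/\eps) \rceil$, identifying its indices
with~$n$-bit strings. The key is a
pair~$(a,b) \in \{0,1\}^n \times \Sigma$. Alice adjoins the
ancilla~$\omega$ and applies the unitary operator
\[
U_{a,b} \quad = \quad \sum_x \ketbra{x \oplus a}{x} \tensor V_{x,b} .
\]
Bob applies its inverse and discards the ancilla. By
Equation~(\ref{eqn-shift}),
\[
(\id_m \tensor R)(\rho) \quad = \quad
\sum_{x,y} \rho_{xy} \tensor \frac{X^{x \oplus y}}{d}
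\tensor \Phi_{xy} .
\]
By part~(a) of the lemma, the terms with~$x = y$ sum
to~$\rho_0 \tensor (\identity/d) \tensor \omega$. By part~(c) and
Lemma~\ref{lem-transpose}, the sum of the other terms has trace norm at
most~$3m/r \le \eps$.
\end{proof}

The ancilla above has more than~$d^2$ qubits. To make the scheme
efficient, we apply Lemma~\ref{lem-tag} to many short hash values
of~$x$ in place of~$x$ itself.

\begin{theorem}
\label{thm-efficient}
Fix~$0 < \gamma \le 1$. For all~$n \ge 1$ and~$2^{-n} \le \eps \le 1$,
there is an~$\eps$-secure scheme for~$n$ qubits with a uniformly random
key of at most
\[
n + (1+\gamma) \log(1/\eps) + O(1/\gamma)
\]
bits, and a completely mixed ancilla of~$O_\gamma(n)$ qubits.
Encryption and decryption have circuits with~$O_\gamma(n^2)$ gates.
\end{theorem}

\begin{proof}
Let~$r, s$ be as in Lemma~\ref{lem-tag}, and let~$t \ge 1$. We choose
these parameters at the end. The ancilla consists of~$t$ copies
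of~$\omega$, a uniformly random string~$\beta \in \{0,1\}^n$, and the
description of a uniformly random binary Toeplitz matrix~$H$ of
size~$(t \log s) \times n$. For~$u \ne 0$, the vector~$Hu$ is uniformly
distributed. Split~$Hx$ into~$t$ pieces~$h_1(x), \ldots, h_t(x)$
of~$\log s$ bits each.

The key is~$(a, b_1, \ldots, b_t)$, of length~$n + t \log r$.
Controlled by~$\beta$ and~$H$, Alice applies
\[
\sum_x (-1)^{\beta \cdot x^3} \ketbra{x \oplus a}{x} \tensor
\bigotimes_{l=1}^t V_{h_l(x), b_l} ,
\]
where the cube is computed in the field~${\rm GF}(2^n)$. She sends all
the registers to Bob, who inverts this operator.

Let~$\rho$ be a message, with matrix entries~$\rho_{xy}$. The
registers~$\beta, H$ remain classical, so the distance of the
ciphertext from the completely mixed state
is~$\expect_{\beta,H} \|\Delta\|_1$, where
\[
\Delta \quad = \quad \sum_{x \ne y}
(-1)^{\beta \cdot (x^3 \oplus y^3)} \rho_{xy} \,
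\frac{X^{x \oplus y}}{d} \tensor
\bigotimes_{l=1}^t \Phi_{h_l(x) h_l(y)} .
\]
Write~$\Delta = \sum_{T \subseteq \{1,\ldots,t\}} \Delta_T$,
where~$\Delta_T$ collects the pairs~$x \ne y$ for which
$\{ l : h_l(x) = h_l(y) \} = T$. Let~$j = |T|$. We bound~$\Delta_T$ in
two ways.

Suppose first that~$j < t$, and fix~$\beta$ and~$H$. Form the entrywise
tensor product of the arrays~$(\delta_{h_l(x) h_l(y)} \, \omega)$
for~$l \in T$, and
$\big( (1-\delta_{h_l(x) h_l(y)}) \Phi_{h_l(x) h_l(y)} \big)$
for~$l \notin T$. Those of the first kind have weight at most~$1$, and
those of the second kind at most~$3/r$. The product vanishes
when~$x = y$. We apply Lemma~\ref{lem-transpose} to this product, and
to the state obtained by absorbing the signs into~$\rho$. This gives
\begin{equation}
\label{eqn-few}
\|\Delta_T\|_1 \quad \le \quad (3/r)^{t-j} .
\end{equation}

For the second bound, let~$T$ be arbitrary, and group the terms
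of~$\Delta_T$ by~$u = x \oplus y$. Different groups are orthogonal in
the Hilbert--Schmidt inner product. Whether a given~$u \ne 0$ occurs
in~$\Delta_T$ depends only on~$Hu$, and it does so with probability at
most~$s^{-j}$. The polynomial $x^3 + (x+u)^3 = u x^2 + u^2 x + u^3$
takes each value at most twice. So, on average over~$\beta$, the
squared~$2$-norm of a group is at most twice the sum of the
squared~$2$-norms of its terms. By parts~(a) and~(b) of
Lemma~\ref{lem-tag}, the term~$(x,y)$ has squared~$2$-norm
$|\rho_{xy}|^2 \, r^{-(t-j)} / q_0$, where~$q_0$ is the dimension of
the space on which~$\Delta_T$ acts. As~$\trace \rho^2 \le 1$,
\begin{equation}
\label{eqn-many}
\expect_{\beta,H} \|\Delta_T\|_1
\quad \le \quad
\Big( q_0 \expect_{\beta,H} \|\Delta_T\|_2^2 \Big)^{1/2}
\quad \le \quad \big( 2 \, s^{-j} \, r^{-(t-j)} \big)^{1/2} .
\end{equation}

Now take~$c = 1 + \lceil 2/\gamma \rceil$, $r = 4^{c+1}$,
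and~$s = r^c$. Use Equation~(\ref{eqn-few}) when~$j < t/(c+1)$, and
Equation~(\ref{eqn-many}) otherwise. In both cases the bound is at
most~$\sqrt{2} \cdot 3^{t-j} r^{-tc/(c+1)}$. Summing over~$T$,
\[
\expect_{\beta,H} \|\Delta\|_1 \quad \le \quad
\sqrt{2} \cdot 4^t \, r^{-tc/(c+1)} \quad = \quad
\sqrt{2} \cdot 2^{-2(c-1)t} .
\]
This is at most~$\eps$ for~$t = \lceil \log(2/\eps) / (2c-2) \rceil$.
The key then has length
\[
n + 2(c+1) t \quad \le \quad
n + \frac{c+1}{c-1} \log(2/\eps) + 2(c+1),
\]
and~$(c+1)/(c-1) \le 1 + \gamma$.

Finally, $t = O(n)$, while~$r$ and~$s$ depend only on~$\gamma$. So the
ancilla has~$O_\gamma(n)$ qubits, and each of the~$t$ controlled signed
permutations takes~$O_\gamma(1)$ gates. The values~$x^3$ and~$Hx$ can
be computed in a work space, and later erased, with~$O_\gamma(n^2)$
reversible gates.
\end{proof}

With~$t = 1$ and~$s = r^2$, Equations~(\ref{eqn-few})
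and~(\ref{eqn-many}) give an error of at most~$5/r$. Thus
$\eps$-security with~$n + \lceil \log(5/\eps) \rceil$ bits of key is
possible with only~$O(n) + {\rm poly}(1/\eps)$ qubits of ancilla.

\section{The optimal length of key}
\label{sec-lower}

We now show that no scheme improves on Theorem~\ref{thm-upper} by more
than a constant number of bits. The distribution of the key, the
ancillas, and the target are all arbitrary here. The idea is to trade a
small error for security against a larger entangled system.

\begin{lemma}
\label{lem-trade}
Suppose a scheme is~$(\eps,m)$-secure with target~$\sigma$, and
let~$L(Y) = R(Y) - \trace(Y) \, \sigma$. Then
$\|(\id_m \tensor L)(Y)\|_1 \le 2\eps \|Y\|_1$ for every operator~$Y$.
Moreover, the scheme is~$(2h\eps, hm)$-secure for every
integer~$h \ge 1$.
\end{lemma}

\begin{proof}
For Hermitian~$Y$, splitting into positive and negative parts gives the
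bound~$\eps \|Y\|_1$. A general~$Y$ equals~$Y_1 + {\rm i} Y_2$,
with~$Y_1, Y_2$ Hermitian and of trace norm at most~$\|Y\|_1$. This
proves the first claim.

For the second, it suffices by convexity to consider a pure state. Let
$\sum_{i=1}^h \sqrt{\lambda_i} \, \ket{i} \ket{\psi_i}$ be its Schmidt
decomposition between~$\complex^h$
and~$\complex^m \tensor \complex^d$. Apply the first claim to each
of the operators~$\ketbra{\psi_i}{\psi_j}$. The total error is at most
$2\eps \, (\sum_i \sqrt{\lambda_i})^2 \le 2h\eps$.
\end{proof}

The following bound for constant error is a counterpart of Theorem~5 in
Ref.~\cite{DesrosiersD10}, with dimension in place of conditional
min-entropy.

\begin{lemma}
\label{lem-constant}
If~$m \le d$, every~$(1,m)$-secure scheme has at least~$md/12$ keys.
\end{lemma}

\begin{proof}
Take a maximally entangled state of Schmidt rank~$m$
in~$\complex^m \tensor \complex^d$, and apply a uniformly random Pauli
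operator to its second part. The resulting density matrix~$\psi$ has
marginal~$\identity/m$ on the first part,
and~$\expect \psi = \identity/(md)$.

Let~$P_k = (\id_m \tensor D_k^*)(\psi)$, where~$D_k^*$ is the adjoint
of the decryption map. As~$D_k^*$ is completely positive and unital,
$0 \le P_k \le \identity$ and~$\expect P_k = \identity/(md)$. Perfect
decryption gives $\trace [ P_k \, (\id_m \tensor E_k)(\psi) ] = 1$.

We combine these tests into~$Q = f(\sum_k P_k)$,
where~$f(x) = 3x/(1+3x)$. Then~$0 \le Q \le \identity$
and~$Q \le 3 \sum_k P_k$. Since~$f$ is operator monotone, we also
have~$Q \ge f(P_k) \ge \frac{3}{4} P_k$ for every~$k$. So~$Q$
accepts~$(\id_m \tensor R)(\psi)$ with probability at least~$3/4$. On
average over~$\psi$, it accepts~$(\identity/m) \tensor \sigma$ with
probability at most~$3K/(md)$. By security, the two probabilities
differ by at most~$1/2$. Hence~$3K/(md) \ge 1/4$.
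\end{proof}

Together with the construction of the previous section, these lemmas
give our main result.

\begin{theorem}
\label{thm-main}
Let~$n, m \ge 1$, $d = 2^n$, and~$0 < \eps \le 1$. The least number~$K$
of keys in an~$(\eps,m)$-secure scheme for~$n$ qubits satisfies
\[
\frac{1}{48} \, \min \Big\{ d^2, \frac{md}{\eps} \Big\}
\quad \le \quad K \quad \le \quad
6 \, \min \Big\{ d^2, \frac{md}{\eps} \Big\} .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm-upper} and from perfect
encryption with~$d^2$ Pauli operators. For the lower bound,
let~$h = \max\{1, \lfloor 1/(2\eps) \rfloor\}$, so
that~$h \ge 1/(4\eps)$. The scheme is~$(1,hm)$-secure, trivially
if~$h = 1$ and by Lemma~\ref{lem-trade} otherwise. It is therefore
also~$(1, \min\{hm,d\})$-secure, and Lemma~\ref{lem-constant} applies.
\end{proof}

\section{Encryption without a mixed ancilla}
\label{sec-unitary}

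We turn to the question of whether the ancilla in
Section~\ref{sec-upper} is needed. We write~$A \lesssim B$
if~$A \le CB$ for a universal constant~$C$.

The Choi matrix of a linear
map~$L : \linear(\complex^p) \to \linear(\complex^q)$ is
$J(L) = \sum_{i,j} \ketbra{i}{j} \tensor L(\ketbra{i}{j})$. It is
positive semi-definite exactly when~$L$ is completely positive.
Also, $\|J(L)\|_2$ is the Hilbert--Schmidt norm of~$L$ as an operator
between Hilbert spaces of matrices. We write~$\trace_1$ for the partial
trace over the first factor.

A block matrix~$B = \sum_{i,j} \ketbra{i}{j} \tensor B_{ij}$ has four
{\em flattenings\/}, obtained by making each of~$i,j$ either a row
index or a column index:
\[
B, \qquad
B^\Gamma = \sum_{i,j} \ketbra{j}{i} \tensor B_{ij}, \qquad
\sum_{i,j} \bra{i,j} \tensor B_{ij}, \qquad
\sum_{i,j} \ket{i,j} \tensor B_{ij} .
\]
We call the last two the row and the column flattening.
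Let~$\tnorm{B}$ be the largest of the four operator norms.

We need three tools. The first is the non-commutative Grothendieck
inequality, which we state for matrices.

\begin{theorem}[Haagerup~\cite{Haagerup85}]
\label{thm-gt}
Let~$F$ be a bilinear form
on~$\linear(\complex^p) \times \linear(\complex^q)$ such
that~$|F(x,y)| \le C \|x\| \|y\|$ for all~$x,y$. Then there are density
matrices~$\phi_1, \phi_2$ on~$\complex^p$ and~$\psi_1, \psi_2$
on~$\complex^q$ such that for all~$x,y$,
\[
|F(x,y)|^2 \quad \le \quad C^2 \,
\trace(\phi_1 x^\dagger x + \phi_2 x x^\dagger) \,
\trace(\psi_1 y^\dagger y + \psi_2 y y^\dagger) .
\]
\end{theorem}

The second is a consequence of the Khintchine inequality of Haagerup
and Pisier~\cite{HaagerupP93} for products of independent variables. We
include a proof, by the truncation method of Haagerup and
Musat~\cite{HaagerupM07}.

\begin{lemma}
\label{lem-khintchine}
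Let~$L : \linear(\complex^p) \to \linear(\complex^q)$ be linear,
with~$\|L(Y)\|_1 \le \eta \|Y\|_1$ for all~$Y$. Then
$|\trace(B^\dagger J(L))| \le 6 \eta p \, \tnorm{B}$ for all~$B$.
\end{lemma}

\begin{proof}
Let~$g, h \in \complex^p$ be independent standard complex Gaussian
vectors. For a random~$q \times q$ matrix~$F$, let~$\widehat{F}$ be the
block matrix with blocks~$\expect [\bar{g}_i \bar{h}_j F]$.
Suppose~$\tnorm{B} \le 1$, and let~$Z = \sum_{i,j} g_i h_j B_{ij}$, so
that~$\widehat{Z} = B$. Write~$Z = F + G$, where~$F$ is obtained by
truncating the singular values of~$Z$ at~$3$. Since~$x - 3 \le x^2/12$,
we have~$G^\dagger G \le (Z^\dagger Z)^2/144$.

We claim that~$\tnorm{\widehat{G}} \le 1/2$. A matrix element of a
flattening of~$\widehat{G}$ between two unit vectors has the
form~$\expect \langle u, G v \rangle$,
where~$\expect \|u\|^2 = \expect \|v\|^2 = 1$. Here~$v$ is,
respectively, of the form
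\[
\sum_j \bar{h}_j v_j, \qquad \sum_i \bar{g}_i v_i, \qquad
\sum_{i,j} \bar{g}_i \bar{h}_j v_{ij}, \qquad v_0,
\]
and~$u$ is formed in the same way from the remaining Gaussian vectors,
without conjugation. By the Cauchy--Schwarz inequality, the squared
modulus of this element is at most
$\expect \langle v, Z^\dagger Z Z^\dagger Z v \rangle / 144$.

Wick's formula expands the last expectation into at
most~$3! \cdot 3! = 36$ terms, one for each pairing of the occurrences
of~$g$ with those of~$\bar{g}$, and of~$h$ with~$\bar{h}$. Each term is
a product of six factors, summed over indices that are identified in
pairs. Read it from right to left. Each of the four middle factors
consumes those of its two indices whose partner lies to its right, and
creates the others. It thus acts as a flattening of~$B$, or the adjoint
of one, tensored with an identity operator. The two outer factors are
unit vectors. So each term has modulus at most~$1$, and the claim
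follows from~$36/144 = 1/4$.

On the other hand,
\[
|\trace(\widehat{F}^\dagger J(L))| \quad = \quad
|\expect \trace(F^\dagger L(g h^{\mathsf T}))| \quad \le \quad
3 \eta \expect \|g\| \|h\| \quad \le \quad 3 \eta p .
\]
Let~$C$ be the maximum of~$|\trace(B^\dagger J(L))|$
over~$\tnorm{B} \le 1$. As~$B = \widehat{F} + \widehat{G}$, we have
shown that~$C \le 3\eta p + C/2$.
\end{proof}

The third tool describes how positivity constrains the partial
transpose. Its second part is an inequality of the reflection
positivity type (cf.~Ref.~\cite{Casini10}).

\begin{lemma}
\label{lem-positive}
(a) If~$N$ is a Hermitian block matrix,
then~$\pm N^\Gamma \le \identity \tensor \trace_1 |N|$.

\noindent
(b) If~$\Lambda$ and~$\Psi - \Lambda$ are completely positive maps,
then $\|J(\Lambda)^\Gamma\|_4^4 \le \|J(\Psi \Lambda^*)\|_2^2$.
\end{lemma}

\begin{proof}
Let~$S$ be the swap operator. For any map~$\Lambda$, we
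have~$J(\Lambda)^\Gamma = (\id \tensor \Lambda)(S)$. If~$\Lambda$ is
completely positive, $\pm S \le \identity$ implies
$\pm J(\Lambda)^\Gamma \le \identity \tensor \Lambda(\identity)
= \identity \tensor \trace_1 J(\Lambda)$. Applying this to the positive
and negative parts of~$N$ proves~(a).

For~(b), let~$\{V_i\}_{i \in I}$ be Kraus operators for~$\Lambda$, and
extend them to Kraus operators~$\{V_i\}_{i \in I'}$ for~$\Psi$. Put
$t_{ijkl} = \trace(V_i^\dagger V_j V_k^\dagger V_l)$. Since
$J(\Lambda)^\Gamma =
\sum_{i \in I} (\identity \tensor V_i) S (\identity \tensor V_i^\dagger)$
and $S (\identity \tensor Y) S = Y \tensor \identity$,
\[
\trace \big[ (J(\Lambda)^\Gamma)^4 \big]
\; = \sum_{i,j,k,l \in I} t_{ijkl} \, t_{jkli}
\; \le \sum_{i,j,k,l \in I} |t_{ijkl}|^2
\; \le \sum_{i,j \in I'} \; \sum_{k,l \in I} |t_{ijkl}|^2 .
\]
The last sum equals~$\|J(\Psi \Lambda^*)\|_2^2$,
because~$\Psi \Lambda^*$ has the Kraus operators~$V_j V_k^\dagger$
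with~$j \in I'$ and~$k \in I$.
\end{proof}

We can now bound the key in terms of the rank of the ancilla.

\begin{theorem}
\label{thm-rank}
Let~$0 < \eps \le 1/200$. Consider an~$\eps$-secure scheme with~$K$
keys whose target is the completely mixed state~$\identity/q$. Suppose
that each ancilla~$\omega_k$ in Equation~(\ref{eqn-form}) has rank at
most~$\nu$. Then
\[
K \quad \gtrsim \quad \min \left\{
\frac{d}{\eps^2 \sqrt{\nu}}, \;
\frac{d^{4/3}}{(\eps^2 \nu)^{1/3}}, \; d^2 \right\} .
\]
\end{theorem}

\begin{proof}
We may assume that~$\nu$ is the largest of the ranks, so
that~$q \ge \nu d$. By Equation~(\ref{eqn-form}), $J(R)$ has rank at
most~$K\nu$. We show that a large submatrix of~$J(R)$ is close in trace
norm to a matrix with small~$2$-norm, which forces the rank to be high.

Let~$L(x) = R(x) - \trace(x) \, \identity/q$. By Lemma~\ref{lem-trade},
$\|L(x)\|_1 \le 2\eps \|x\|_1$. So Theorem~\ref{thm-gt} applies to the
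form~$\trace(y L(x))$ with~$C = 2\eps d$, and gives density
matrices~$\phi_1, \phi_2, \psi_1, \psi_2$.
Let~$\cA \subseteq \complex^d$ be spanned by the eigenvectors
of~$\phi_1 + \phi_2$ with eigenvalue at most~$4/d$. Its dimension is at
least~$d/2$. From now on we restrict~$L$ and~$R$ to~$\linear(\cA)$, and
form Choi matrices in an orthonormal basis of~$\cA$.

By Lemma~\ref{lem-khintchine},
$|\trace(B^\dagger J(L))| \le 12 \eps d \, \tnorm{B}$ for all~$B$. The
norm~$\tnorm{\cdot}$ is a maximum of four operator norms. By duality,
$J(L)$ is therefore a sum of four block matrices whose respective
flattenings have trace norms adding up to at most~$12 \eps d$. We
average this decomposition with its adjoint. Taking adjoints exchanges
the row and column norms, so we obtain
\[
J(L) \; = \; G + N^\Gamma + Y + Y^\dagger, \qquad
\|G\|_1 + \|N\|_1 + \trace T \; \le \; 12 \eps d .
\]
Here~$G, N$ are Hermitian, and~$T = (\trace_1 Y Y^\dagger)^{1/2}$, so
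that~$\trace T$ is the trace norm of the row flattening of~$Y$.

Next we discard part of the output space. The positive operator
\[
\psi_1 + \psi_2 + \frac{\trace_1 |N| + T}{12 \eps d}
\]
has trace at most~$3$. Let~$P$ project onto the span of its
eigenvectors with eigenvalue at most~$6/q$. Then~$P$ has rank at
least~$q/2$. Define~$R_0(x) = P R(x) P$, $L_0(x) = P L(x) P$,
and~$J_0 = J(R_0)$. Let~$G_0, N_0, Y_0$ be the compressions of~$G,N,Y$
by~$\identity \tensor P$, and set
\[
\tau = \frac{\eps d}{q}, \qquad
\mu_0 = \frac{d}{q} + \frac{\eps^2 d^2}{q}, \qquad
Z = \frac{\identity \tensor P}{q} + Y_0 + Y_0^\dagger .
\]
Then
\begin{equation}
\label{eqn-split}
J_0 \quad = \quad G_0 + N_0^\Gamma + Z ,
\end{equation}
and the three parts satisfy
\begin{equation}
\label{eqn-parts}
\|G_0\|_1, \, \|N_0\|_1 \le 12 \eps d, \qquad
\|N_0^\Gamma\| \lesssim \tau, \qquad
\|Z\|_2^2 \lesssim \mu_0 .
\end{equation}
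The middle bound comes from Lemma~\ref{lem-positive}(a) and the choice
of~$P$. The last one holds because
$\|Y_0\|_2^2 \le \|PT\|_2^2 \le \|PTP\| \trace T
\lesssim \eps^2 d^2/q$. In addition, the Grothendieck bound
for~$x \in \linear(\cA)$ and~$y = PyP$ gives
\begin{equation}
\label{eqn-gap}
\|L_0(x)\|_2 \quad \lesssim \quad \eps \sqrt{d/q} \; \|x\|_2 .
\end{equation}

It remains to control~$\|N_0\|_2$. Let~$Q$ be obtained from~$J_0$ by
replacing each eigenvalue~$\lambda$ with~$\min\{\lambda,\tau\}$, and
let
\[
\mu \quad = \quad \mu_0 + \trace(Q J_0) .
\]
Comparing eigenvalues, we see that~$\|Q\|_2^2 \le \mu$
and~$\|J_0 - Q\|_1 \le \mu/\tau$. Note also
that~$\tau \eps d \le \mu_0$. By Equations~(\ref{eqn-split})
and~(\ref{eqn-parts}),
\begin{eqnarray*}
\|N_0\|_2^2 & = & \trace \big[ N_0^\Gamma (Q - Z) \big]
+ \trace \big[ N_0^\Gamma (J_0 - Q - G_0) \big] \\
& \lesssim & \|N_0\|_2 \sqrt{\mu} + \mu .
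\end{eqnarray*}
Hence
\begin{equation}
\label{eqn-N}
\|N_0\|_2^2 \lesssim \mu, \qquad
\|N_0\|_{4/3}^4 \le \|N_0\|_1^2 \, \|N_0\|_2^2
\lesssim \eps^2 d^2 \mu .
\end{equation}

Let~$\Lambda$ be the map with Choi matrix~$Q$. Since~$0 \le Q \le J_0$,
Lemma~\ref{lem-positive}(b) applies with~$\Psi = R_0$. We have
\[
R_0 \Lambda^*(y) \quad = \quad L_0 \Lambda^*(y) +
\trace(\Lambda(\identity) \, y) \, P/q .
\]
By Equation~(\ref{eqn-gap}), the first map on the right has
Hilbert--Schmidt norm $\lesssim \eps \sqrt{d/q} \, \|Q\|_2$. The second
has Hilbert--Schmidt norm at
most~$\|\Lambda(\identity)\|_2/\sqrt{q}$. Now
$0 \le \Lambda(\identity) \le R_0(\identity)$, and
Equation~(\ref{eqn-gap})
gives~$\|R_0(\identity)\|_2 \lesssim d/\sqrt{q}$. Therefore
\begin{equation}
\label{eqn-Q}
\|Q^\Gamma\|_4^4 \quad \lesssim \quad
\frac{\eps^2 d}{q} \, \mu + \frac{d^2}{q^2} .
\end{equation}

We now take the inner product of Equation~(\ref{eqn-split}) with~$Q$.
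By H\"older's inequality,
\begin{eqnarray*}
\mu & \le & \mu_0 + \tau \|G_0\|_1
+ \|Q^\Gamma\|_4 \, \|N_0\|_{4/3} + \|Q\|_2 \, \|Z\|_2 \\
& \lesssim & \sqrt{\mu \mu_0} + \|Q^\Gamma\|_4 \, \|N_0\|_{4/3} .
\end{eqnarray*}
So either~$\mu \lesssim \mu_0$, or, by Equations~(\ref{eqn-N})
and~(\ref{eqn-Q}),
\[
\mu^3 \quad \lesssim \quad
\frac{\eps^4 d^3}{q} \, \mu + \frac{\eps^2 d^4}{q^2} .
\]
In both cases, using~$q \ge \nu d$,
\begin{equation}
\label{eqn-mu}
\mu \; \lesssim \; \mu_0 + \frac{\eps^2 d^{3/2}}{\sqrt{q}}
+ \Big( \frac{\eps^2 d^4}{q^2} \Big)^{1/3}
\; \lesssim \; \frac{1}{\nu} + \frac{\eps^2 d}{\sqrt{\nu}}
+ \Big( \frac{\eps d}{\nu} \Big)^{2/3} .
\end{equation}

Finally, let~$\Pi$ project onto the support of~$J_0$. Its rank is at
most~$K\nu$. By security, $P$ accepts the encryption of any state with
probability at least~$1/2 - \eps$. So~$\trace J_0 \ge d/5$,
whereas~$\|G_0\|_1 \le 3d/50$. Thus
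\[
\frac{d}{8} \quad \le \quad \trace \big[ \Pi (J_0 - G_0) \big]
\quad \le \quad \sqrt{K\nu} \; \|N_0^\Gamma + Z\|_2
\quad \lesssim \quad \sqrt{K \nu \mu} .
\]
Together with Equation~(\ref{eqn-mu}), this gives
$d^2 \lesssim
K \big( 1 + \eps^2 d \sqrt{\nu} + (\eps d)^{2/3} \nu^{1/3} \big)$,
as required.
\end{proof}

The case of no ancilla, that is,~$q = d$, is the one in the conjecture
of Dickinson and Nayak. Here no assumption on the target is needed.

\begin{theorem}
\label{thm-unitary}
Let~$0 < \eps \le 1$. Every~$\eps$-secure scheme for~$n$ qubits without
ancilla has
\[
K \quad \gtrsim \quad
\min \{ d/\eps^2, \; d^{4/3}/\eps^{2/3}, \; d^2 \}
\]
keys. In particular, if~$\eps \ge 2^{-n/4}$, its key length is at
least~$n + 2\log(1/\eps) - O(1)$.
\end{theorem}

\begin{proof}
For~$\eps > 1/400$ this follows from Theorem~\ref{thm-main}. Otherwise,
note that each~$E_k$ is unitary, so~$R(\identity/d) = \identity/d$. The
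scheme is then~$2\eps$-secure with target~$\identity/d$, and we apply
Theorem~\ref{thm-rank} with~$\nu = 1$. The first term of the minimum is
the smallest when~$\eps \ge d^{-1/4}$.
\end{proof}

To compare the two models, let~$\eps = 2^{-\alpha n}$ for a
constant~$0 < \alpha < 1$. General schemes need~$1 + \alpha$ bits of
key per qubit, and by Theorem~\ref{thm-efficient}, efficient schemes
come arbitrarily close to this rate. Schemes without ancilla need at
least~$1 + \min\{2\alpha, (1+2\alpha)/3\}$, which is strictly larger.
Theorem~\ref{thm-rank} also indicates how mixed the ancilla has to be.
For~$2^{-n/3} \le \eps \le 1/200$, an~$\eps$-secure scheme
with~$O(d/\eps)$ keys and a completely mixed target must use an ancilla
of rank~$\Omega(1/\eps^2)$.

We close by showing that the bound~$n + 2\log(1/\eps) - O(1)$ does not
extend all the way to~$\eps = 2^{-n/2}$, where it would
read~$2n - O(1)$.

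\begin{theorem}
\label{thm-endpoint}
Let~$j \ge 1$ and~$n = (2^j - 1)(2j+2)$. There is a set of at
most~$2^{2n-j+1}$ Pauli operators on~$n$ qubits whose uniform mixture
is a~$2^{-n/2}$-secure scheme. Its key length is at
most~$2n - \log n + \log\log n + O(1)$.
\end{theorem}

\begin{proof}
Label the qubits by non-zero vectors in~$\{0,1\}^j$, using each
label~$2j+2$ times. For a tensor product~$P$ of single qubit Pauli
operators, let~$\chi(P)$ be the sum modulo two of the labels of the
qubits on which~$P$ acts as the Pauli operator~$Y$. Our set
is~${\cal S} = \{ P : \chi(P) = 0 \}$. Its indicator function
is~$2^{-j} \sum_{z \in \{0,1\}^j} (-1)^{z \cdot \chi(P)}$.

On one qubit, the average of the four Pauli conjugations is the
completely depolarizing channel. If the conjugation by~$Y$ is given a
minus sign, the average becomes~$\rho \mapsto \rho^{\mathsf T}/2$. For
each~$z \ne 0$, the number of qubits whose label has odd inner product
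with~$z$ is~$h = 2^{j-1}(2j+2) = n/2 + j + 1$. Let~$\rho_z$ be the
transpose of the marginal of~$\rho$ on these qubits, tensored with the
completely mixed state on the others. Then~$\rho_z$ is a state, and
\[
2^{j-2n} \sum_{P \in {\cal S}} P \rho P \quad = \quad
\frac{\identity}{d} + 2^{-h} \sum_{z \ne 0} \rho_z .
\]
Taking traces, $|{\cal S}| = 2^{2n-j} (1 + \eta)$,
where~$\eta = (2^j - 1) 2^{-h} < 2^{-n/2-1}$. After normalization, the
right hand side is within~$2\eta < 2^{-n/2}$ of~$\identity/d$ in trace
norm. The bound on the key length follows
from~$2^j \le n \le 2^j (2j+2)$.
\end{proof}

\end{document}
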